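\documentclass[onecolumn,notitlepage]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\atanh}{atanh}

\begin{document}
\title{How hot can a rare sample be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Sherrington-Kirkpatrick model with Gaussian couplings and no field, samples whose free energy per spin exceeds the typical value are superexponentially rare. We ask whether the same holds for the thermal average of the energy, and prove that it does if and only if $T\ge T_c$. At every fixed temperature $T=1/\beta>0$ there is a threshold $e_*$: each lower energy has probability at least $e^{-O(N)}$, and higher energies are superexponentially rare. It is given by $e_*=f+Ts_*$, where $f$ is the Parisi free energy and $s_*$ is the maximum over $m$ of the entropy of one spin with magnetization $m$ minus $\beta^2(1-m^2)^2/4$. The number $s_*$ is the corresponding threshold for the entropy. Throughout the spin-glass phase $e_*$ lies strictly above the typical energy.
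\end{abstract}

\maketitle

Most of what is known about rare samples of mean-field spin glasses concerns the free energy. Its deviations below the typical value are encoded in the moments of the partition function, which were computed with replicas \cite{Crisanti92,ParisiRizzo} and rigorously \cite{Talagrand07}. Recent work has obtained the rate function of the ground-state energy \cite{CGKLM}, the shape of the tail near the typical value \cite{AronowLopatto,Pei1}, and the Thouless-Anderson-Palmer (TAP) states that carry the deviation \cite{Boursier,Pei2}. In zero field these deviations are one-sided: a free energy above the typical one has a probability smaller than any exponential in the size $N$ \cite{CPS}.

Thermal averages are harder, because they are derivatives of the free energy. Rizzo \cite{Rizzo14} proposed to reach them with two groups of $M$ and $-M$ replicas, and applied the method to the energy of the Sherrington-Kirkpatrick (SK) model. The spin-glass solution found there describes samples that are too cold, {\it i.e.} whose energy is below the typical value. One may ask whether a sample can also be too hot. The analogy with the free energy suggests that at exponential cost it cannot. The results just quoted do not decide the matter, since they constrain the free energy of a rare sample and not its slope in temperature.

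In this paper we show that hot samples occur at exponential cost exactly in the spin-glass phase, and we determine how hot they can be. The answer follows from a sharp bound on the entropy, which is elementary even though the model breaks replica symmetry. We prove the bound in an ensemble with two groups of replicas, of positive and negative size proportional to $N$. We then construct samples that saturate it while having an almost typical free energy. The known results we use are the Parisi formula, standard properties of its minimizer, and the one-sidedness of the free energy. Each is stated where it is needed.

Let $J$ be a symmetric $N\times N$ matrix whose entries $J_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})/N$. The Hamiltonian of $\sigma\in\{\pm1\}^N$ is $-V(\sigma)$, where
\beq
V(x)\equiv\frac12\,x\cdot Jx\,,\qquad \E\,V(x)V(x')=\frac{(x\cdot x')^2}{2N}\qquad(x,x'\in\mathbb R^N).
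\label{cov}
\eeq
The diagonal of $J$ only adds to the Hamiltonian an independent Gaussian constant of variance $1/2$, so the results also hold without it. For each sample we set
\beq
\phi_J\equiv\frac1N\ln Z(\beta)\,,\qquad e_J\equiv-\partial_\beta\phi_J\,,\qquad s_J\equiv\phi_J+\beta e_J\,.
\eeq
Thus $e_J$ is the thermal average of the energy per spin and $s_J\in[0,\ln2]$ is the Gibbs entropy per spin. Their limits in probability are $\phi=-\beta f$, $e_0$ and $s_0$. The two functions studied in \cite{Rizzo14} are
\beq
S(\lambda)\equiv\lim_{N\to\infty}\frac1N\ln\E\,e^{\lambda Ne_J}\,,\qquad
\Omega(e)\equiv-\lim_{\epsilon\to0}\lim_{N\to\infty}\frac1N\ln\Prob(|e_J-e|<\epsilon)\,.
\eeq
We do not assume that the limits in $N$ exist. Statements about $S$ and $\Omega$ hold for both the upper and the lower limit.

Let $\eta(q)$ be the entropy of one spin with magnetization $\sqrt q$. It is strictly concave in $q$, because
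\beq
\eta'(q)=-\frac{k(q)}2\,,\qquad k(q)\equiv\frac{\atanh\sqrt q}{\sqrt q}=\sum_{j\ge0}\frac{q^j}{2j+1}\,.
\label{k}
\eeq
We define
\beq
s_*\equiv\max_{0\le q\le1}\left\{\eta(q)-\frac{\beta^2}4(1-q)^2\right\},\qquad
e_*\equiv f+Ts_*=e_0+T(s_*-s_0)\,.
\label{star}
\eeq
The expression in braces is the TAP entropy \cite{TAP} of a state whose local magnetizations all have modulus $\sqrt q$. Its maximizer is $q_*=0$ for $\beta\le1$. For $\beta>1$ it is the unique root in $(0,1)$ of
\beq
k(q_*)=\beta^2(1-q_*)\,.
\label{qstar}
\eeq

\medskip\noindent
{\bf Theorem.} {\it Fix $0<\beta<\infty$.

(i) For every $\epsilon>0$ there is $c>0$ such that $\Prob(s_J\ge s_*+\epsilon)\le e^{-cN^2}$ for large $N$. Moreover $N^{-1}\ln\Prob(e_J\ge e_*+\epsilon)\to-\infty$, so that $\Omega(e)=\infty$ for $e>e_*$.

(ii) $\Omega(e)<\infty$ for every $e<e_*$. Moreover for every $\epsilon>0$ there is $C<\infty$ such that $\Prob(s_J\ge s_*-\epsilon)\ge e^{-CN}$ for large $N$.

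(iii) $e_*=e_0$ if $\beta\le1$, and $e_*>e_0$ if $\beta>1$.}
\medskip

Without the diagonal one has $e_J\le0$. Hence (i) gives $S(\lambda)\le\lambda e_*$ for $\lambda\ge0$, and with (ii) we get $S(\lambda)/\lambda\to e_*$ as $\lambda\to+\infty$. Also $S(\lambda)\ge\lambda e_0$ by Jensen's inequality. Therefore $S(\lambda)=\lambda e_0$ holds on the whole half-line $\lambda>0$ if and only if $T\ge1$.

\medskip
We begin with the proof of (i). Fix $0<b<\beta$, set $\Delta=1/b-1/\beta$, and consider
\beq
\bar s_J\equiv\frac1\Delta\left(\frac{\phi_J(b)}b-\frac{\phi_J(\beta)}\beta\right).
\eeq
This is the mean of the entropy over the temperatures between $1/\beta$ and $1/b$, so $0\le s_J(\beta)\le\bar s_J\le s_J(b)\le\ln2$. For a small $\delta>0$ put
\beq
L=\lceil\delta N\rceil\,,\qquad n=\lceil\delta^2N\rceil\,,\qquad \nu=\delta^3N\,,
\eeq
and let $Q$ be the law of $J$ reweighted by the two-group factor
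\beq
e^{\nu N\bar s_J}=Z(b)^{M}Z(\beta)^{-M'}\,,\qquad bM=\beta M'=\nu/\Delta\,.
\eeq
Note that $dQ/d\Prob\le2^{\nu N}$. We will show that
\beq
\limsup_{N\to\infty}\E_Q\,s_J(b)\le s_*(b)+O(\delta)\,,
\label{claim}
\eeq
with a constant that depends only on $b$ and $\beta$. This suffices for the entropy. Indeed $\ln\E\,e^{\nu N\bar s_J}\le\nu N\,\E_Q\bar s_J$, because the difference is a relative entropy. Markov's inequality then gives
\beq
\Prob\big(s_J(\beta)\ge s_*(\beta)+\epsilon\big)\le
\exp\left\{-\delta^3N^2\big(\epsilon+s_*(\beta)-s_*(b)-O(\delta)-o(1)\big)\right\},
\eeq
and we take first $b$ close to $\beta$ and then $\delta$ small.

To prove (\ref{claim}) we split the Gibbs measure into weakly correlated pieces by pinning spins \cite{pinning}. Draw $\sigma$ from the Gibbs measure at $b$. Independently draw $\ell$ uniform in $\{L,\dots,2L-1\}$ and independent uniform sites $i_1,i_2,\dots$. Let $\omega$ record $\ell$, the first $\ell$ sites, and their spins. Let $G_\omega$ be the conditional law of $\sigma$, with mean $m$, covariance matrix $\Sigma$ and entropy ${\cal S}_\omega$. Put
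\beq
q=\frac{|m|^2}N\,,\qquad \rho=\frac{\sqrt{\Tr\Sigma^2}}N\,,\qquad U=\frac{\Tr J\Sigma}{2N}\,.
\eeq
For every $J$ and every fixed $x\in\{\pm1\}^N$ we have
\beq
Ns_J(b)\le\E_\omega{\cal S}_\omega+2L\ln2\,,\qquad
\E_\omega\rho^2\le\frac2L\,,\qquad
\E_\omega\,x\cdot\Sigma x\le\frac{N^2}L\,.
\label{pin}
\eeq
The first bound is the chain rule for the entropy. For the second, consider the mutual information between $\sigma_j$ and $\sigma_{i_{\ell+1}}$ given the first $\ell$ pinned spins. Its sum over $\ell$ is at most $\ln2$, and by Pinsker's inequality each term is at least half the mean squared conditional covariance. Averaging over $j$ and $\ell$ gives the bound. The third is an estimation argument of the kind used in \cite{localization}. The quantity $(N/L)\sum_{l\le L}x_{i_l}\sigma_{i_l}$ is a function of $\omega$ that estimates $x\cdot\sigma$ with mean square error at most $N^2/L$, and the conditional mean can only do better.

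Until the end of the proof of (i), square brackets denote the average over $\omega$ and over $J$ with law $Q$. We first bound $[U]$ from below. Let $\sigma^1,\sigma^2$ be independent with law $G_\omega$, let $R=\sigma^1\cdot\sigma^2/N$, and let $d=\sigma^1-\sigma^2$. The mean of $V(d)$ is $2NU$. The joint weight of $(\omega,\sigma^1,\sigma^2)$, including the reweighting, depends on $J$ through
\beq
e^{bV(\sigma^1)+bV(\sigma^2)}\,Z(b)^{M-1}\,Z(\beta)^{-M'}\,Z_\omega^{-1}\,,
\eeq
where $Z_\omega$ is the partition function at $b$ with the pinned spins fixed. We integrate $V(d)$ by parts using (\ref{cov}). The exponential contributes $bN(1-R)^2$, whose mean over the two replicas is at least $bN(1-q)^2$. Each partition function contributes its exponent times $(d\cdot x)^2/2N$, with $x$ drawn from its own Gibbs measure. The mean of $(d\cdot x)^2/2N$ over the two replicas is $x\cdot\Sigma x/N$.

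The contribution of $Z(b)$ is nonnegative for large $N$. For $Z(\beta)$, the configuration $x$ is independent of $\omega$ given $J$, so (\ref{pin}) applies. For $Z_\omega$ we use $x\cdot\Sigma x\le N^2\rho$. Altogether
\beq
2[U]\ge b\,[(1-q)^2]-\frac{M'}L-[\rho]\ge b\,[(1-q)^2]-O(\delta^2)-o(1)\,.
\label{energy}
\eeq

Next we show that this energy must be paid for in entropy. As in \cite{Subag,CPS} we use many replicas around a common center, so that the cost of choosing the center is shared among them. Divide $[-1,1]$ into $n$ equal intervals, and let $a$ range over the $n^N$ vectors whose coordinates are midpoints of these intervals. Let $\pi_a$ be the product measure on spins with mean $a$, and define
\beq
X_a=b\sum_{l=1}^nV(\sigma^l-a)\,,\qquad
W_a=\int\exp\Big(X_a-\frac12\E X_a^2\Big)\,d\pi_a^{\otimes n}(\sigma^1,\dots,\sigma^n)\,.
\eeq
Here $\E X_a^2$ is computed under $\Prob$ with the spins and $a$ fixed. Since $\E W_a=1$, Jensen's inequality and the bound on $dQ/d\Prob$ give
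\beq
\frac1{nN}\,\E_Q\max_a\ln W_a\le\frac{\nu\ln2+\ln n}n\le\delta+o(1)\,.
\label{Wup}
\eeq

Given $J$ and $\omega$, choose $a$ with $|a_i-m_i|\le1/n$ for all $i$. By the Gibbs variational principle, $\ln W_a$ is at least the mean of $X_a-\frac12\E X_a^2$ under $G_\omega^{\otimes n}$, minus $n$ times the relative entropy of $G_\omega$ with respect to $\pi_a$. That relative entropy is at most
\beq
\sum_i\eta(m_i^2)-{\cal S}_\omega+\sum_i\frac{(m_i-a_i)^2}{1-a_i^2}\le N\eta(q)-{\cal S}_\omega+\frac Nn\,,
\eeq
by the concavity of $\eta$ and because $1-a_i^2\ge1/n$. Writing $\langle\cdot\rangle_\omega$ for the mean over replicas drawn from $G_\omega$, we also have
\begin{align}
\langle V(\sigma-a)\rangle_\omega&=NU+V(m-a)\ge NU-N\|J\|/2n^2\,,\\
\langle|\sigma-a|^4\rangle_\omega&=\big(N(1-q)+|m-a|^2\big)^2+4\,a\cdot\Sigma a\le N^2\big((1-q+n^{-2})^2+4\rho\big)\,,\\
\big\langle\big((\sigma^1-a)\cdot(\sigma^2-a)\big)^2\big\rangle_\omega&=\Tr\big(\Sigma+(m-a)(m-a)^{\sf T}\big)^2\le N^2(\rho+n^{-2})^2\,.
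\end{align}
Therefore
\beq
\frac{\ln W_a}{nN}\ge\frac{{\cal S}_\omega}N-\eta(q)+bU
-\frac{b^2}4\Big((1-q+n^{-2})^2+4\rho+n(\rho+n^{-2})^2\Big)-\frac{b\|J\|}{2n^2}-\frac1n\,.
\label{Wlow}
\eeq
By (\ref{pin}), $n[\rho^2]=O(\delta)$. The term with $\|J\|$ is negligible, because $\E\exp(N\Tr J^2/8)=2^{N(N+1)/4}$ gives $\E_Q\Tr J^2=O(N)$ by the argument used for (\ref{Wup}). We average (\ref{Wlow}) and insert (\ref{energy}) and (\ref{Wup}):
\beq
\frac{[{\cal S}_\omega]}N\le\Big[\eta(q)-\frac{b^2}4(1-q)^2\Big]+O(\delta)+o(1)\le s_*(b)+O(\delta)+o(1)\,.
\eeq
With the first bound in (\ref{pin}) this proves (\ref{claim}).

For the energy we use the one-sidedness of the free energy,
\beq
\lim_{N\to\infty}\frac1N\ln\Prob(\phi_J\le\phi-\epsilon)=-\infty\qquad\mbox{for every }\epsilon>0\,.
\label{onesided}
\eeq
This is Theorem 1 of \cite{CPS} combined with their inequality (2.16) at $m=0$, where their TAP correction equals $\phi$. Since $e_J=T(s_J-\phi_J)$ and $e_*=T(s_*-\phi)$, statement (i) follows.

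\medskip
We turn to (ii), and assume for now that $\beta>1$. The proof above tells us what to look for: a sample dominated by a state with all $|m_i|=m_*\equiv\sqrt{q_*}$, whose free energy is only just below the typical one. We will favor that state by a ferromagnetic coupling. The difficulty is that the same coupling favors the states of smaller magnetization, and we must show that none of them wins first.

From now on $a$ is a scalar, namely a possible value of $N^{-1}\sum_i\sigma_i$, and $q=a^2$. With $\one=(1,\dots,1)$, define
\beq
Y_b(a)\equiv\sum_{\sigma:\ \sigma\cdot\one=Na}e^{bV(\sigma-a\one)}\,,\qquad t_b(a)\equiv\frac1N\E\ln Y_b(a)\,.
\eeq
The function $t_b$ is even, and on this set of configurations $V(\sigma-a\one)$ has covariance $N(R-q)^2/2$. Gaussian concentration gives
\beq
\Prob\big(|\ln Y_b-\E\ln Y_b|\ge Nx\big)\le2e^{-Nx^2/b^2}\,,
\label{conc}
\eeq
and the same holds for the sum over any nonempty subset of configurations. By counting, by Jensen's inequality, and by the monotonicity of $\ell^p$ norms, respectively,
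\beq
t_0\le\eta(q)\,,\qquad t_b\le t_c+\frac{b^2-c^2}4(1-q)^2\quad(0\le c\le b)\,,\qquad \frac{t_b}b\le\frac{t_c}c\quad(0<c\le b)\,.
\label{elem}
\eeq
Let $t_*\equiv\eta(q_*)+\beta^2(1-q_*)^2/4$ be the annealed value at $q_*$. The inequality that excludes the intermediate states is
\beq
t_\beta(a)\le\Big(1-\frac q{q_*}\Big)\phi+\frac q{q_*}\,t_*\qquad\mbox{for all $N$ and all $q\le q_*$}\,.
\label{chord}
\eeq
With $g(q)\equiv\sqrt{(1-q)k(q)}$ we will prove, for $q\le q_*$, the two bounds
\begin{align}
t_\beta(a)&\le\phi-\beta\,q\,g(q)\,,\label{left}\\
t_\beta(a)&\le t_*+\beta\,(q_*-q)\,g(q)\,.\label{right}
\end{align}
Adding them with weights $1-q/q_*$ and $q/q_*$ gives (\ref{chord}). In this way the value of $\phi$ is never needed. Both proofs use that
\beq
k(q)\ \mbox{increases}\,,\qquad (1-q)^{1/3}k(q)\ \mbox{decreases}\,.
\label{mono}
\eeq
The second fact holds because $(1-q)k'=\sum_jq^j/((2j+1)(2j+3))\le k/3$. In particular $g$ decreases.

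The bound (\ref{left}) comes from the Parisi formula \cite{Guerra,Talagrand06}. For a nondecreasing $\zeta:[0,1)\to[0,1]$ let $\Phi$ solve
\beq
\partial_t\Phi+\frac{\beta^2}2\big(\Phi''+\zeta(t)\,\Phi'^2\big)=0\,,\qquad\Phi(1,y)=\ln2\cosh y\,,
\label{pde}
\eeq
where primes are derivatives in $y$. The formula states that
\beq
\phi=\inf_\zeta{\cal P}(\zeta)\,,\qquad{\cal P}(\zeta)\equiv\Phi(0,0)-\frac{\beta^2}2\int_0^1t\,\zeta(t)\,dt\,.
\eeq
Since ${\cal P}$ is continuous in $L^1$, we may restrict the infimum to step functions with values in $(0,1)$. Fix such a $\zeta$.

We first show that $h\equiv\atanh\Phi'$ is convex for $y\ge0$. Maximum principles of this kind for (\ref{pde}) are known, see {\it e.g.} \cite{Lopatto}, and we give the short argument. On an interval where $\zeta$ is constant, $f_\pm=(1\pm\Phi')e^{\zeta\Phi}$ solve the heat equation in $\tau=\beta^2(1-t)$. The heat equation preserves bounds of the form $|\partial_y^jf_\pm|\le C_jf_\pm$, and $h=\frac12\ln(f_+/f_-)$. By induction over the intervals, all $y$-derivatives of $h$ and $\Phi$ of order at least one are bounded. With $u=\Phi'$, $p=h'$ and $w=h''$, equation (\ref{pde}) gives
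\begin{align}
\partial_\tau p&=\tfrac12p''+u(\zeta-2p)\,p'-(1-u^2)p^2(p-\zeta)\,,\\
\partial_\tau w&=\tfrac12w''+u(\zeta-2p)\,w'+c_0\,w+2u(1-u^2)p^3(p-\zeta)\,,
\end{align}
where $c_0=(u(\zeta-2p))'+(1-u^2)(2\zeta p-3p^2)$ is bounded. At $\tau=0$ we have $p=1$ and $w=0$. The first equation is linear in $p-\zeta$ on each interval, and $\zeta$ jumps downwards as $\tau$ grows. Hence $p\ge\zeta>0$ by the maximum principle. The last term of the second equation is then nonnegative for $y\ge0$, and $w$ vanishes at $y=0$ by symmetry. The maximum principle on the half-line gives $w\ge0$. Since $h$ vanishes at $y=0$, we get $yh'\ge h$, that is
\beq
y\,\Phi''\ge(1-\Phi'^2)\atanh\Phi'\qquad(y\ge0)\,.
\label{convex}
\eeq

We now apply Guerra's interpolation \cite{Guerra} to $Y_\beta(a)$, with $a\ge0$. Let $v_\alpha$ be the weights of the Ruelle cascade associated with $\zeta$ on $[q,1]$, and let $r\in[q,1]$ be the overlap of two of its leaves. Let $z_{i\alpha}$ and $\tilde z_\alpha$ be independent Gaussian fields on the leaves, with covariances $r-q$ and $(r^2-q^2)/2$. The covariance of $V(\sigma-a\one)+\sqrt N\tilde z_\alpha$ minus that of $\sum_iz_{i\alpha}\sigma_i$ is
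\beq
\frac N2\big((R-q)^2+r^2-q^2\big)-NR\,(r-q)=\frac N2(R-r)^2\,.
\eeq
This is nonnegative and vanishes on the diagonal. So $\E\ln\sum_{\alpha,\sigma}v_\alpha e^{\beta(\cdots)}$ is not larger for the first process than for the second. In the second sum we insert the factor $e^{y(\sigma\cdot\one-Na)}=1$ and then drop the constraint on $\sigma$. The standard cascade averages (\cite{Panchenko}, Chapters 2 and 3) give
\beq
t_\beta(a)\le\Lambda(q)\equiv\min_y\big\{\Phi(q,y)-y\sqrt q\big\}-\frac{\beta^2}2\int_q^1t\,\zeta(t)\,dt\,.
\eeq
This is the generalized TAP functional of \cite{CPS} at a constant magnetization. The function $\Lambda$ is continuous on $[0,1)$, and $\Lambda(0)={\cal P}(\zeta)$. The minimizing $y\ge0$ satisfies $\Phi'(q,y)=\sqrt q$, so the terms with $\zeta$ cancel in the derivative. For $q>0$ away from the jumps of $\zeta$,
\beq
-\frac{d\Lambda}{dq}=\frac{\beta^2}2\Phi''+\frac y{2\sqrt q}\ge\beta\sqrt{\frac{y\,\Phi''}{\sqrt q}}\ge\beta\,g(q)\,,
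\eeq
where the last step is (\ref{convex}). Since $g$ decreases, $\Lambda(q)\le{\cal P}(\zeta)-\beta qg(q)$. The infimum over $\zeta$ gives (\ref{left}).

The bound (\ref{right}) is elementary. By (\ref{elem}), $t_\beta/\beta\le\eta(q)/c+c(1-q)^2/4$ for every $c\in(0,\beta]$. The choice $c=\beta$ settles $q=q_*$. For $q<q_*$ write $g=g(q)$ and introduce
\beq
r=\frac{1-q_*}{1-q}\in(0,1)\,,\qquad B=\frac{\beta(1-q)}g\,,\qquad D=\frac{c(1-q)}g\in(0,B]\,.
\eeq
By (\ref{qstar}), $B^2=k(q_*)/(rk(q))$. Using (\ref{mono}), and integrating $\eta'=-k/2$ with $\eta(1)=0$, we find
\beq
r^{-1/2}\le B\le r^{-2/3}\,,\qquad\eta(q)\le\frac34g^2\,,\qquad\eta(q)-\eta(q_*)\le\frac34g^2(1-r^{2/3})\,.
\label{Bbounds}
\eeq
Consequently
\beq
\frac{t_\beta(a)-t_*}{\beta g(1-q)}\le\frac{\eta(q)}{g^2}\Big(\frac1D-\frac1B\Big)+\frac{\eta(q)-\eta(q_*)}{g^2B}+\frac D4-\frac{Br^2}4
\le\frac3{4D}+\frac D4-\Big(\frac{3r^{2/3}}{4B}+\frac{Br^2}4\Big)\,.
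\label{scaled}
\eeq
We must choose $D$ so that the right side is at most $1-r$.

If $B\ge\sqrt3$ we take $D=\sqrt3$. The last parenthesis in (\ref{scaled}) decreases in $B$ for $B\le r^{-2/3}$, so it is at least $r^{4/3}$. It remains to note that $r-r^{4/3}\le27/256<1-\sqrt3/2$.

If $B<\sqrt3$ we take $D=B$. The inequality $\sinh(2x/3)\le\frac23\sinh x$ for $x\ge0$ gives $1-r^{2/3}\le\frac23r^{-1/6}(1-r)$. By (\ref{Bbounds}), $r^{-1/6}\le B^{1/3}$ and $Br\le B^{-1/2}$. The right side of (\ref{scaled}) is therefore at most
\beq
(1-r)\Big(\frac12B^{-2/3}+\frac14B+\frac14B^{-1/2}\Big)\,.
\eeq
The second factor is convex in $B$, equals $1$ at $B=1$, and is less than $0.98$ at $B=\sqrt3$. So it is at most $1$ in between. This proves (\ref{right}), and with it (\ref{chord}).

We also need to know that the annealed value $t_*$ is attained. Let $a_N$ be the smallest possible magnetization with $a_N\ge m_*$, and put $q=a_N^2$ and $Y=Y_\beta(a_N)$. Then $\E Y^2/(\E Y)^2$ is the mean of $\exp(N\beta^2(R-q)^2/2)$ over two independent uniform configurations of magnetization $a_N$. By Stirling's formula a value of $R$ has probability at most $e^{-NI+O(\ln N)}$, where $I$ is the mutual information of two spins with means $a_N$ and covariance $R-q$. The relative entropy of a spin of mean $y$ with respect to one of mean $a_N$ is
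\beq
\eta(q)-\eta(y^2)-k(q)\,a_N(y-a_N)\ge\frac{k(q)}2(y-a_N)^2\,,
\eeq
by the concavity of $\eta$. This is the inequality of Kearns and Saul \cite{KearnsSaul}. The conditional mean of one spin given the other has variance $(R-q)^2/(1-q)$, and so
\beq
I\ge\frac{k(q)}{2(1-q)}(R-q)^2\ge\frac{\beta^2}2(R-q)^2\,.
\eeq
The last step holds precisely when $q\ge q_*$: the equation (\ref{qstar}) that maximizes the entropy is also the threshold of this estimate. We conclude that $\E Y^2\le e^{o(N)}(\E Y)^2$, while $\E Y=e^{Nt_*+o(N)}$.

For $0<\kappa<1/4$, let $Y'$ be the part of $Y$ in which the first $\lceil\kappa N\rceil$ spins equal $+1$. Then $Y'\le Y$ and $\E Y'\ge4^{-\lceil\kappa N\rceil}\E Y$. The Paley-Zygmund inequality gives $\Prob(Y'\ge\E Y'/2)\ge16^{-\kappa N}e^{-o(N)}$. Comparing with (\ref{conc}) we obtain
\beq
\liminf_{N\to\infty}\frac1N\E\ln Y'\ge t_*-\kappa\ln4-\beta\sqrt{\kappa\ln16}\,.
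\label{attain}
\eeq

\medskip
We can now build the hot samples. Fix $\epsilon>0$ and put
\beq
\theta_0=\frac{\phi-t_*}{\beta q_*}\,,\qquad\theta=\theta_0+\epsilon\,.
\eeq
Choose $b\in(\beta,\beta+\epsilon)$ so close to $\beta$ that $b\theta-\beta\theta_0\ge(b^2-\beta^2)/2$, and let $\gamma=\epsilon(b-\beta)$. For $\sigma\in\mathbb R^N$ let $a$ be the mean of all its coordinates and $x$ the mean of the first $\lceil\kappa N\rceil$. Define a deterministic symmetric matrix $A$ by
\beq
\frac12\,\sigma\cdot A\sigma=N\big(\theta a^2-K(a-m_*x)^2\big)\,.
\label{A}
\eeq
The constants $K>0$ and $\kappa$ will not depend on $N$, so $\Tr A^2$ is bounded. The first term is the ferromagnetic coupling. The second acts as a wall at $|a|=m_*$. Since $|x|\le1$ for Ising spins, it costs at least $NK(|a|-m_*)^2$ when $|a|>m_*$.

Let $J^\perp=\Pi J\Pi$, where $\Pi$ projects orthogonally to $\one$, so that $\frac12\sigma\cdot J^\perp\sigma=V(\sigma-a\one)$. We estimate the free energy of the sample $J^\perp+A$ at $b$ and at $\beta$. Put $F(q)=b\theta q+\eta(q)+b^2(1-q)^2/4$. For $q=a^2\le q_*$, (\ref{elem}) and (\ref{chord}) give
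\beq
b\theta q+t_b(a)\le\phi+(b\theta-\beta\theta_0)\,q+\frac{b^2-\beta^2}4(1-q)^2\le F(q_*)\,.
\eeq
Indeed the middle expression is nondecreasing in $q$ by the choice of $b$, and it equals $F(q_*)$ at $q_*$. For $q>q_*$ we have $b\theta q+t_b(a)\le F(q)$. As $F$ is continuous on $[0,1]$, we can fix $K$ such that $F(q)-bK(\sqrt q-m_*)^2\le F(q_*)+\gamma$ for all $q\ge q_*$. We also fix $\kappa$ such that the right side of (\ref{attain}) is at least $t_*-\gamma$.

At $b$ we apply (\ref{conc}) to each of the $N+1$ values of $a$. At $\beta$ we keep only the configurations of $Y'$, for which $x=1$ and $a\to m_*$. With probability tending to one,
\beq
\phi_{J^\perp+A}(b)\le F(q_*)+2\gamma\,,\qquad\phi_{J^\perp+A}(\beta)\ge\beta\theta q_*+t_*-2\gamma\,.
\label{two}
\eeq
The vector $J\one$ is independent of $J^\perp$, and it is Gaussian with covariance eigenvalues $1$ and $2$. The event $|J\one|\le\gamma\sqrt N/b$ therefore has probability at least $e^{-CN}$ for some $C$. On it $\|J-J^\perp\|\le2\gamma/b$, so replacing $J^\perp$ by $J$ changes each free energy in (\ref{two}) by at most $\gamma$. Free energies are convex in the inverse temperature. Hence, with probability at least $\frac12e^{-CN}$,
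\beq
-e_{J+A}\le\frac{\phi_{J+A}(b)-\phi_{J+A}(\beta)}{b-\beta}\le\theta q_*+\frac{b+\beta}4(1-q_*)^2+6\epsilon\le-e_*+8\epsilon\,.
\label{hot}
\eeq
The last step uses $\theta_0q_*+\beta(1-q_*)^2/2=T(\phi-s_*)=-e_*$.

The shift by $A$ has only an exponential cost. The density of $J$ is proportional to $\exp(-N\Tr J^2/4)$, so the Cauchy-Schwarz inequality gives, for any measurable set ${\cal E}$,
\beq
\Prob(J\in{\cal E})\ge e^{-N\Tr A^2/2}\;\Prob(J+A\in{\cal E})^2\,.
\label{shift}
\eeq
Thus for every $e<e_*$ there is $C$ such that $\Prob(e_J>e)\ge e^{-CN}$ for large $N$. For $\beta\le1$ the same conclusion is immediate. There $\phi=\ln2+\beta^2/4$ \cite{ALR}, so $s_0=s_*$ and $e_0=e_*$. At any $\beta$, combining the conclusion with (\ref{onesided}) and $s_J=\phi_J+\beta e_J$ gives the entropy statement of (ii).

It remains to hit a prescribed value $e<e_*$. For $D_0$ large, the event $\{e_J>e,\ \|J\|\le D_0\}$ still has probability at least $\frac12e^{-CN}$, by Gaussian concentration of the norm. On this event consider $J_t=J+t\,\one\one^{\sf T}/N$. Keeping only $\sigma=\one$ in the partition function shows that $e_{J_t}\le T\ln2+(D_0-t)/2$. This is below $e$ at some $t_0>0$ independent of $N$. On $[0,t_0]$ the derivative of $e_{J_t}$ is $O(N)$, since the energy and its $t$-derivative are $O(N)$ in every configuration. So $|e_{J_t}-e|<1/N$ on a set of $t$ of length at least a constant times $N^{-2}$. By Fubini's theorem there is a deterministic $t\in[0,t_0]$ for which this happens with probability at least $e^{-(C+1)N}$. Applying (\ref{shift}) once more gives $\Omega(e)<\infty$, and (ii) is proved.

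\medskip
Finally we prove (iii). The case $\beta\le1$ has just been seen, so let $\beta>1$. We must show that $s_0<s_*$. Let $\zeta(t)=\mu([0,t])$ now be the minimizer of ${\cal P}$, and let $q$ be the largest point in the support of $\mu$. With $W_t$ a Brownian motion, define
\beq
dy_t=\beta^2\zeta(t)\,u_t\,dt+\beta\,dW_t\,,\quad y_0=0\,,\qquad u_t=\Phi'(t,y_t)\,,\quad\Gamma(t)=\E u_t^2\,,\quad\chi(t)=\E\,\Phi''(t,y_t)\,.
\eeq
We use two standard facts. First, $\partial_\beta\phi=\beta\int_0^1t\zeta\,dt$ \cite{Panchenko08}, and hence
\beq
s_0=\Phi(0,0)-\frac32\beta^2\int_0^1t\,\zeta\,dt\,.
\label{s0}
\eeq
Second, every $t$ in the support of $\mu$ satisfies $\Gamma(t)=t$ and minimizes $\int_t^1(\Gamma(r)-r)\,dr$ \cite{optimality}. It follows that
\beq
\int_0^q\zeta(t)\,(\Gamma(t)-t)\,dt=\int d\mu(r)\int_r^q(\Gamma(t)-t)\,dt=0\,.
\label{opt}
\eeq
It\^o's formula gives $d\chi=-\zeta\,d\Gamma$, and $\chi(1)=1-\Gamma(1)$. Integrating by parts,
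\beq
\chi(t)=1-\zeta(t)\Gamma(t)-\int_{(t,1]}r\,d\mu(r)=\int_t^1\zeta\,dr-\zeta(t)\,(\Gamma(t)-t)\,.
\label{chi}
\eeq
It\^o's formula also shows that $\E(\Phi(t,y_t)-y_tu_t)$ has derivative $-\beta^2(\zeta\Gamma/2+\chi)$. Since $\Phi(q,y)=\ln2\cosh y+\beta^2(1-q)/2$, integration from $0$ to $q$ with (\ref{opt}) and (\ref{chi}) yields
\beq
\E\,\eta(u_q^2)+\frac{\beta^2}2(1-q)=\Phi(0,0)-\frac32\beta^2\int_0^qt\,\zeta\,dt-\beta^2q(1-q)\,.
\eeq
Comparing with (\ref{s0}), where $\zeta=1$ on $[q,1]$, we recover the TAP form of the typical entropy:
\beq
s_0=\E\,\eta(u_q^2)-\frac{\beta^2}4(1-q)^2\,,\qquad\E u_q^2=q\,.
\label{typ}
\eeq
If $q=0$, then $s_0=\ln2-\beta^2/4<s_*$, because $q_*>0$. If $q>0$, then $y_q$ has a density by Girsanov's theorem, so $u_q^2=\tanh^2y_q$ is not constant. The strict concavity of $\eta$ gives $s_0<\eta(q)-\beta^2(1-q)^2/4\le s_*$. This completes the proof of the theorem.

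\medskip
We end with two remarks, which are not part of the theorem. The first concerns the origin and the size of the window $e_0<e<e_*$. By (\ref{typ}), a typical state loses entropy because its local magnetizations have unequal moduli. A rare sample can remove this spread. For the spherical SK model, where $\eta(q)$ becomes $\frac12\ln(1-q)$, the maximization in (\ref{star}) returns the typical entropy, so the formula gives no window. For Ising spins just below $T_c$, (\ref{star}) gives $q_*\simeq\frac32(1-T)$ and $s_*\simeq\ln2-\beta^2/4+\frac34(1-T)^2$. Inserting the non-rigorous series for the Parisi free energy \cite{CrisantiRizzo} one finds $e_*-e_0\simeq(1-T)^2/4$. At $T=0.7$, the temperature used as an example in \cite{Rizzo14}, $s_*\approx0.2936$ and the series gives $e_*\approx-0.629$, against $e_0\approx-0.641$.

Second, we have determined where $\Omega$ is finite, apart from the point $e_*$ itself, but not its value in the window. The construction (\ref{A}) makes no attempt to minimize the cost. For $T<1$ the phase diagram of \cite{Rizzo14} must be completed by a nontrivial branch at positive $\lambda$, with asymptotic slope $e_*$. We do not know whether this branch leaves the line $\lambda e_0$ at $\lambda=0$ or at a positive value of $\lambda$.

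\end{document}
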